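# The Optimal Convergence Rate of Subgradient Methods for Nuclear Norm Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant factor, how many subgradients are needed to minimize a $G$-Lipschitz convex function plus $\lambda$ times the nuclear norm. The familiar count of order $\epsilon^{-2}$ is not optimal. For every $\lambda>0$, with no smoothness, strong convexity or complementarity assumption, order $\epsilon^{-1}$ subgradients suffice in all dimensions. As $\epsilon$ decreases further, the dependence becomes $\epsilon^{-2/3}$ and finally logarithmic. Our method keeps its iterates at rank $O(G^2/\lambda^2)$, and it needs only a dimension-independent number of matrix–vector products with each subgradient. A matching lower bound holds for all randomized algorithms, even those that see entire subgradients. The results concern access to the loss function, not arithmetic cost.

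## 1. Introduction

The subject of this paper is the regularized matrix problem

$$\min_{X\in\mathbb R^{m\times n}} F(X),\qquad F(X)=f(X)+\lambda\|X\|_*, \tag{1}$$

where $m\ge n$, $\lambda>0$, and $f$ is convex but possibly nondifferentiable. The subgradients of $f$ have Frobenius norm at most $G$, and a minimizer $X_{\rm opt}$ has Frobenius norm at most $\Delta$. The nuclear norm $\|X\|_*$ favors solutions of low rank, which makes (1) a standard model for matrix completion and multi-task learning.

Avron, Kale, Kasiviswanathan and Sindhwani (2012) solve (1) by stochastic subgradient descent, *probing* each subgradient with $k$ random vectors. Their Theorem 2.3 bounds the expected error after $T$ iterations by

$$O\Big(\sqrt n\,(G+\lambda\sqrt r)\,\Delta/\sqrt{kT}\Big), \tag{2}$$

where $r$ is an assumed bound on the rank of the iterates. Proximal steps remove the term $\lambda\sqrt r$ (Duchi et al., 2010). Zhang et al. (2015) prove an $O(\log T/\sqrt T)$ rate for the last proximal iterate, and they leave the rank of the iterates as an open question. With entire subgradients, the best bounds we know for accuracy $\epsilon$ are $O(G^2\Delta^2/\epsilon^2)$ proximal steps and $O(mn\log(G\Delta/\epsilon))$ cutting planes. Both are the bounds for a general Lipschitz function (Nemirovski & Yudin, 1983), so neither gains anything from the regularizer.

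Faster rates come from two kinds of work. The first assumes more about the objective: strong convexity (Zhang et al., 2015), quadratic growth (Grimmer, 2019), or a smooth saddle-point form (Nesterov, 2005). Low-rank iterates have been obtained under strict complementarity conditions and a warm start (Garber, 2020; Garber & Kaplan, 2021). Without complementarity, the error bound behind many fast rates can fail for (1) even when $f$ is smooth (Zhou & So, 2017). The second kind exploits the geometry of the domain. Euclidean-Lipschitz functions can be minimized over an $\ell_1$ ball at rate $\tilde O(1/T)$ (Bullins et al., 2026; Loginov et al., 2026). This does not carry over to the nuclear norm ball. Its one-column matrices form a Euclidean ball, on which $1/\sqrt T$ is optimal for $T\le m$.

To state our results, let $0<\epsilon\le G\Delta$ and put

$$\kappa=\frac G\lambda,\qquad q=\min\{n,\kappa^2\},\qquad u=\frac{G\Delta}{\epsilon},\qquad p(u)=\min\big\{u^2,\ \kappa u,\ m^{1/3}(\kappa u)^{2/3}\big\},$$

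$$N(u)=q^2\log\Big(1+\frac{u^2}{q^2}\Big)+mq\,\log\Big(1+\frac{p(u)}{mq}\Big). \tag{3}$$

We prove the following.

- Under the assumptions of Avron et al., $O(N(u))$ iterations give accuracy $\epsilon$, and every iterate has rank $O(q)$ (Theorem 2.6). In particular, for $\kappa\ge2$ the error after $T$ iterations is $O(G^2\Delta/(\lambda T))$ once $T$ exceeds a constant times $\kappa^4\log\kappa$.
- The same holds with probability $1-\eta$ if each iteration makes only $k=O(\min\{n,\kappa^2+\log(u/\eta)\})$ probes of the subgradient and its transpose (Theorem 2.7). This removes the factor $\sqrt n$ from (2), improves the exponent of $T$, and turns the rank assumption into a conclusion.
- For $m\ge2$ and $\kappa\ge2$, every randomized algorithm needs $\Omega(N(u))-1$ subgradients (Theorem 3.2). So (3) is the complexity of (1) in all of its parameters, with no logarithmic gap.

For large matrices ($\kappa\ge2$, $n\ge\kappa^2$, $m\ge\kappa^5$), formula (3) reads as follows.

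| Range of $u=G\Delta/\epsilon$ | Order of $N(u)$ |
|---|---|
| $1\le u\le\kappa^2$ | $u^2$ |
| $\kappa^2\le u\le m/\kappa$ | $\kappa^4\log(2u/\kappa^2)+\kappa u$ |
| $m/\kappa\le u\le m\kappa^2$ | $m^{1/3}(\kappa u)^{2/3}$ |
| $u\ge m\kappa^2$ | $m\kappa^2\log(2u/(m\kappa^2))$ |

An iteration of our method needs much more computation and memory than a stochastic subgradient step, and we claim no improvement in running time.

Several ingredients are borrowed. The outer scheme is a level method (Lemaréchal et al., 1995), and the inner step is a center-of-gravity cut (Levin, 1965; Newman, 1965). Log-concave priors and Gaussian relative entropy appear in margin bounds for classification (Gilad-Bachrach et al., 2004; Langford & Shawe-Taylor, 2002). The prior in Lemma 2.3 is the normalized maximum likelihood density, which Mourtada (2023) related to the Wills functional. Lemma 2.1 is a form of approximate complementarity (Ding et al., 2021). What we add is that the regularizer itself supplies the spectral gap that such a lemma needs, a sharp description of the sublevel sets in the Schatten $4/3$-norm, and a way to carry the prior from one accuracy to the next without losing a logarithm.

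### 1.1. Preliminaries

Matrices carry the Frobenius inner product. We write $\|X\|_{\rm op}$ for the spectral norm and $\|X\|_{S_t}$ for the $\ell_t$ norm of the singular values $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$. The matrix $\mathrm{TSVD}(X,r)$ keeps the top $r$ singular triplets of $X$; it is a nearest matrix of rank at most $r$. The Euclidean projection onto a closed convex set $\mathcal C$ is $\Pi_{\mathcal C}$. For an orthogonal projection $P$ we put $P^\perp=I-P$. All implied constants are absolute, and explicit constants are not optimized.

Let $\Lambda(d,z)=d\log(1+z/d)$, so that $N(u)=\Lambda(q^2,u^2)+\Lambda(mq,p(u))$. The function $\Lambda$ is nondecreasing in each argument, homogeneous of degree one, and at most $z$. Hence $N(u)\le2\Lambda(mn,u^2)\le2u^2$.

Let $\mathcal K=\{X:\|X\|_{\rm F}\le\Delta\}$. Our assumptions are those used by Avron et al. (2012):

1. At any $X$ we can evaluate $f(X)$ and access a subgradient $\nabla f(X)$.
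2. A minimizer $X_{\rm opt}$ lies in $\mathcal K$, and $\Delta$ is known.
3. We have $\|\nabla f(X)\|_{\rm F}\le G$ on $\mathcal K$, and $G$ is known.

A *probe* is the product of $\nabla f(X)$ or $\nabla f(X)^\top$ with one vector. If $\kappa\le1$, then $F(X)\ge f(0)-G\|X\|_{\rm F}+\lambda\|X\|_*\ge F(0)$ and the problem is trivial. We therefore assume $\kappa\ge1$.

## 2. A Level Method with Log-Concave Priors

The algorithm maintains a model of $F$ and a probability density that guides the search within a sublevel set of the model. We treat these in turn.

**Definition 1** (Model). *A* model *is a function $H=h+\lambda\|\cdot\|_*$, where $h$ is the maximum of finitely many affine functions whose slopes have Frobenius norm at most $G$. We write $L(H)=\min_{\mathcal K}H$.*

The sublevel sets of every model are thin outside a subspace of dimension $O(q^2)$.

**Lemma 2.1.** *For every model $H$ there are orthogonal projections $P\in\mathbb R^{m\times m}$ and $Q\in\mathbb R^{n\times n}$, of equal rank at most $4q$, with the following property. If $\delta>0$, $X\in\mathcal K$ and $H(X)\le L(H)+\delta$, then*

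$$\|P^\perp XQ^\perp\|_*\le2\delta/\lambda,\qquad \|X-PXQ\|_{S_{4/3}}\le\sqrt{8\delta\Delta/\lambda}.$$

*The first inequality also holds with $\mathrm{TSVD}(X,r)$ in place of $X$, for every $r$.*

*Proof.* Let $X_0$ minimize $H$ over $\mathcal K$. The optimality conditions give $\bar g\in\partial h(X_0)$, $Z\in\partial\|X_0\|_*$ and $\gamma\ge0$ such that $\bar g+\lambda Z+\gamma X_0=0$ and $\gamma\langle X_0,X-X_0\rangle\le0$ on $\mathcal K$. Here $\|Z\|_{\rm op}\le1$ and $\langle Z,X_0\rangle=\|X_0\|_*\ge0$. Therefore

$$\lambda\|Z\|_{\rm F}\le\|\lambda Z+\gamma X_0\|_{\rm F}=\|\bar g\|_{\rm F}\le G.$$

Also, for $X\in\mathcal K$,

$$H(X)\ge h(X_0)-\lambda\langle Z,X-X_0\rangle+\lambda\|X\|_*=L(H)+\lambda\big(\|X\|_*-\langle Z,X\rangle\big). \tag{4}$$

Let $P$ and $Q$ project onto the spans of the left and right singular vectors of $Z$ with singular value above $1/2$. Since $\|Z\|_{\rm F}\le\kappa$, their rank is at most $\min\{n,4\kappa^2\}\le4q$. For unit vectors $\mathbf a,\mathbf b$, put $\alpha=\|P^\perp\mathbf a\|^2$ and $\beta=\|Q^\perp\mathbf b\|^2$. Then

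$$\mathbf a^\top Z\mathbf b\le\sqrt{(1-\alpha)(1-\beta)}+\tfrac12\sqrt{\alpha\beta}\le1-\tfrac14(\alpha+\beta).$$

Take an SVD $X=U\Sigma V^\top$ and write $X=AB^\top$ with $A=U\Sigma^{1/2}$ and $B=V\Sigma^{1/2}$. Apply the last inequality to each singular pair of $X$ and sum with weights $\sigma_i(X)$. By (4),

$$\|P^\perp A\|_{\rm F}^2+\|Q^\perp B\|_{\rm F}^2\le4\big(\|X\|_*-\langle Z,X\rangle\big)\le4\delta/\lambda .$$

Thus $\|P^\perp XQ^\perp\|_*\le\|P^\perp A\|_{\rm F}\|Q^\perp B\|_{\rm F}\le2\delta/\lambda$. Truncating $X$ only deletes columns of $A$ and $B$, so it preserves this bound.

Finally, $X-PXQ=(P^\perp A)B^\top+PA(Q^\perp B)^\top$ and $\|A\|_{S_4}=\|B\|_{S_4}=\|X\|_{\rm F}^{1/2}\le\sqrt\Delta$. Hölder's inequality for Schatten norms gives

$$\|X-PXQ\|_{S_{4/3}}\le\sqrt\Delta\,\big(\|P^\perp A\|_{\rm F}+\|Q^\perp B\|_{\rm F}\big)\le\sqrt{8\delta\Delta/\lambda}.\qquad\square$$

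The projections depend only on the model, so finding them requires no access to $f$.

**Definition 2** (Prior, Cost, Center). *A* prior *on a Euclidean space is an everywhere positive log-concave probability density $\mu$. The* cost *of a point $X$, or of a nonempty set $\mathcal C$, at scale $\tau>0$ is*

$$I_\tau(X,\mu)=\mathrm{KL}\big(\mathcal N(X,\tau^2I)\,\|\,\mu\big),\qquad I_\tau(\mathcal C,\mu)=\sup_{X\in\mathcal C}I_\tau(X,\mu).$$

*A* center *of $\mu$ is a point such that every closed halfspace containing it has mass at least $1/3$.*

We use the following standard facts.

- The mean of a prior is a center, since every halfspace containing it has mass at least $1/e$ (Grünbaum's inequality; Lovász & Vempala, 2007, Lemma 5.12).
- Products of priors, and images of priors under surjective affine maps, are priors (Prékopa, 1973).
- Relative entropy is nonnegative and additive over products. It does not increase when one map is applied to both distributions.
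- Under the *Gaussian prior* $\mathcal N(0,\tau^2I)$, the cost of $X$ at scale $\tau$ is $\|X\|_{\rm F}^2/(2\tau^2)$.

On the space $\{0\}$ the only prior is the point mass, and the cost is zero.

The cost of a set can be lowered whenever the set is far from a center.

**Lemma 2.2.** *Let $M$ be a center of $\mu$, and let $\mathcal C$ be a nonempty compact convex set at distance at least $3\tau$ from $M$. Let $B$ be the unit vector along $M-\Pi_{\mathcal C}(M)$. Define the prior $\mu'=\mathrm{Cut}(\mu,M,\mathcal C,\tau)$ by*

$$\mu'(W)\propto\mu(W)\exp\Big(-\big(2+\langle B,W-M\rangle/\tau\big)_+\Big).$$

*Then $I_\tau(\mathcal C,\mu')\le I_\tau(\mathcal C,\mu)-1/4$.*

*Proof.* The new factor is positive, log-concave and at most $1$. It is at most $e^{-2}$ on a halfspace of mass at least $1/3$. So the normalizing constant $\zeta$ satisfies $\log\zeta\le\log(1-(1-e^{-2})/3)<-0.339$.

Every $X\in\mathcal C$ satisfies $\langle B,X-M\rangle\le-3\tau$. With $\xi$ standard normal, it follows that

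$$I_\tau(X,\mu')\le I_\tau(X,\mu)+\log\zeta+\mathbb E(\xi-1)_+ .$$

The last expectation is less than $0.084$. $\square$

Next we give a prior adapted to the second inequality of Lemma 2.1.

**Lemma 2.3.** *For every subspace $\mathcal S\subseteq\mathbb R^{m\times n}$ and all $\rho,\tau>0$, there is a prior $\nu$ on $\mathcal S$ such that $I_\tau(B,\nu)\le3m^{1/3}(\rho/\tau)^{4/3}$ for all $B\in\mathcal S$ with $\|B\|_{S_{4/3}}\le\rho$.*

*Proof.* By scaling, assume $\tau=1$. We may also assume $\mathcal S=\mathbb R^{m\times n}$, because projecting a prior onto $\mathcal S$ does not increase the cost of points of $\mathcal S$.

Let $\mathcal B$ be the nuclear norm ball of radius $R=m^{-1/6}\rho^{4/3}$, and let $\phi$ be the standard Gaussian density. Put $\nu(W)=\zeta^{-1}\max_{A\in\mathcal B}\phi(W-A)$, where $\zeta$ normalizes. This is a prior, since the squared distance to $\mathcal B$ is convex.

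Vitale (1996) proved that $\mathbb E\exp\sup_t(\xi_t-\frac12\mathbb E\xi_t^2)\le\exp\mathbb E\sup_t\xi_t$ for every bounded centered Gaussian process. A standard Gaussian matrix $\Xi$ has $\mathbb E\|\Xi\|_{\rm op}\le\sqrt m+\sqrt n$. Hence

$$\log\zeta=\log\mathbb E\exp\max_{A\in\mathcal B}\big(\langle\Xi,A\rangle-\tfrac12\|A\|_{\rm F}^2\big)\le R\,\mathbb E\|\Xi\|_{\rm op}\le2m^{1/3}\rho^{4/3}.$$

Write $B=B_1+B_2$, where $B_1$ collects the singular values of $B$ above $\sqrt m$. Then $\|B_1\|_*\le R$ and $\|B_2\|_{\rm F}^2\le m^{1/3}\rho^{4/3}$. Since $\nu(W)\ge\phi(W-B_1)/\zeta$, we obtain $I_1(B,\nu)\le\log\zeta+\frac12\|B_2\|_{\rm F}^2\le3m^{1/3}\rho^{4/3}$. $\square$

The last ingredient passes from one accuracy to the next. It keeps what the prior has learned on a subspace and resets the prior on the complement. Put

$$D(v)=\min\{v^2,q^2\}+\min\{p(v),mq\}.$$

**Lemma 2.4.** *Let $H$ be a model, $0<\delta\le G\Delta$, $v=G\Delta/\delta$ and $\tau=\delta/(432G)$. Let*

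$$\mathcal C=\{X\in\mathcal K:H(X)\le L(H)+\delta/2\},\qquad \mathcal C^-=\{X\in\mathcal K:H(X)\le L(H)+\delta/3\}.$$

*From any prior $\mu$ one can construct a prior $\mu'=\mathrm{Refresh}(\mu,H,\delta)$ such that*

$$I_\tau(\mathcal C,\mu')\le I_{4\tau/3}(\mathcal C^-,\mu)+O(D(v)).$$

*Proof.* We first find a subspace $\mathcal E$ and a prior $\nu$ on $\mathcal E^\perp$ such that

$$\dim\mathcal E+I_\tau(\Pi_{\mathcal E^\perp}\mathcal C,\nu)=O(D(v)). \tag{5}$$

Take $P,Q$ from Lemma 2.1, and consider the left side of (5) for the following choices.

1. For $\mathcal E=\{0\}$ and the Gaussian prior, it is at most $\Delta^2/(2\tau^2)=O(v^2)$.
2. The subspace $\mathcal E=\{X:X=PXQ\}$ has dimension at most $16q^2$. By Lemma 2.1, $\Pi_{\mathcal E^\perp}\mathcal C$ lies in an $S_{4/3}$ ball, and hence in a Frobenius ball, of radius $\rho$ with $\rho^2/\tau^2=O(\kappa v)$. The Gaussian prior gives $O(q^2+\kappa v)$. Lemma 2.3 gives $O(q^2+m^{1/3}(\kappa v)^{2/3})$.
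3. If $q=\kappa^2$, take $\mathcal E=\{X:P^\perp XQ^\perp=0\}$, of dimension at most $8mq$. By Lemma 2.1 the Gaussian prior has cost $O(\delta^2/(\lambda\tau)^2)=O(\kappa^2)$, so the total is $O(mq)$. If $q=n$, take $\mathcal E=\mathbb R^{m\times n}$, for a total of $mq$.

The best choice gives $O(\min\{v^2,q^2+p(v),mq\})$. Considering the cases $v\le q$ and $v>q$ shows that this minimum is at most $D(v)$, which proves (5).

Let $X_0$ minimize $H$ over $\mathcal K$. Let $\mu_{\mathcal E}=e^{-V}$ be the image of $\mu$ under the map $W\mapsto\Pi_{\mathcal E}(X_0+\frac32(W-X_0))$. Define $\mu'=\mu_{\mathcal E}\otimes\nu$.

Fix $X'\in\mathcal C$. By convexity, $X=X_0+\frac23(X'-X_0)$ lies in $\mathcal C^-$. The map above sends $\mathcal N(X,(4\tau/3)^2I)$ to $\mathcal N(\Pi_{\mathcal E}X',(2\tau)^2I)$. Thus

$$I_{2\tau}(\Pi_{\mathcal E}X',\mu_{\mathcal E})\le I_{4\tau/3}(\mathcal C^-,\mu).$$

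Let $d=\dim\mathcal E$, and let $\Xi$ be standard Gaussian on $\mathcal E$. For $x\in\mathcal E$ and $s>0$,

$$I_s(x,\mu_{\mathcal E})=\mathbb E\,V(x+s\Xi)-d\log s-\tfrac d2\log(2\pi e).$$

The expectation is an even convex function of $s$, so it is nondecreasing for $s\ge0$. Therefore $I_\tau(x,\mu_{\mathcal E})\le I_{2\tau}(x,\mu_{\mathcal E})+d\log2$. Additivity over $\mathcal E\oplus\mathcal E^\perp$ and (5) finish the proof. $\square$

### 2.1. Basic Level Algorithm

Algorithm 1 combines these ingredients, using entire subgradients for now. Throughout, $H=h+\lambda\|\cdot\|_*$ is the current model, and

$$\mathcal C(H)=\{X\in\mathcal K:H(X)\le a+\delta/2\}$$

for the current values of $a$ and $\delta$. A pass through the outer loop is a *phase*, and a pass through the inner loop is an *iteration*.

**Algorithm 1** Basic-Level

**Input:** $f$, $\lambda$, $G$, $\Delta$, $\epsilon$

- $r\leftarrow\min\{n,\lceil264\kappa^2\rceil\}$, $\ X_{\rm best}\leftarrow0$, $\ \delta\leftarrow G\Delta$
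- $h\leftarrow$ the constant $f(0)-G\Delta$, $\ \mu\leftarrow\mathcal N(0,(\Delta/324)^2I)$
- **while** $\delta>\epsilon$ **do**
  - $a\leftarrow L(H)$, $\ \tau\leftarrow\delta/(432G)$, $\ \mu\leftarrow\mathrm{Refresh}(\mu,H,\delta)$
  - **while** $F(X_{\rm best})-L(H)>3\delta/4$ **do**
    - $M\leftarrow$ a center of $\mu$, $\ \bar X\leftarrow\Pi_{\mathcal C(H)}(M)$, $\ X\leftarrow\mathrm{TSVD}(\bar X,r)$
    - **if** $F(X)<F(X_{\rm best})$ **then** $X_{\rm best}\leftarrow X$
    - $g\leftarrow\nabla f(X)\qquad(\ast)$
    - $\ell(\cdot)\leftarrow f(X)+\langle g,\cdot-X\rangle-\delta/16$
    - $h\leftarrow\max\{h,\ell-t\}$, where $t\ge0$ is least such that the new model has $L(H)\le a+\delta/4$
    - **if** $F(X_{\rm best})-L(H)>3\delta/4$ **then** $\mu\leftarrow\mathrm{Cut}(\mu,M,\mathcal C(H),\tau)$
  - $\delta\leftarrow3\delta/4$
- **return** $X_{\rm best}$

The shift $t$ keeps $\mathcal C(H)$ large enough for Lemma 2.4 to apply in the next phase. The offset $\delta/16$ leaves room for the inexact subgradients of Section 2.2. With that section in mind, we count iterations without assuming that $g$ is a subgradient.

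**Lemma 2.5.** *Suppose that line $(\ast)$ returns arbitrary matrices with $\|g\|_{\rm F}\le G$. Then throughout each phase*

$$a\le L(H)\le a+\delta/4,\qquad F(X_{\rm best})\le a+\delta. \tag{6}$$

*The algorithm stops after $O(N(u))$ iterations, and at that time $F(X_{\rm best})\le L(H)+\epsilon$.*

*Proof.* *Invariants.* At the start of a phase $a=L(H)$. The bound on $F(X_{\rm best})$ then follows from the initialization, or from the exit condition of the previous phase. During a phase, $H$ can only increase and $F(X_{\rm best})$ can only decrease. The minimum of the updated model is continuous in $t$, and it equals the old minimum when $t$ is large. So the required $t$ exists, and $t>0$ forces $L(H)=a+\delta/4$. This proves (6). In particular, $\mathcal C(H)$ is never empty.

*Truncation.* We claim that in every iteration

$$\|\bar X-X\|_{\rm F}\le\delta/(16G). \tag{7}$$

This is trivial if $r=n$. Otherwise, take $P,Q$ from Lemma 2.1 for the model at the start of the iteration. Since $H(\bar X)\le L(H)+\delta/2$, the matrix $R=P^\perp\bar XQ^\perp$ satisfies $\|R\|_*\le\delta/\lambda$. The matrix $\bar X-R$ has rank at most $2\operatorname{rank}P\le8\kappa^2$. For $s=r-2\operatorname{rank}P\ge256\kappa^2$,

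$$\|R-\mathrm{TSVD}(R,s)\|_{\rm F}^2\le\sigma_{s+1}(R)\|R\|_*\le\|R\|_*^2/s\le\big(\delta/(16G)\big)^2.$$

The matrix $\bar X-R+\mathrm{TSVD}(R,s)$ has rank at most $r$, so (7) follows.

*Separation.* We show that Lemma 2.2 applies at each call of Cut. Let $H$ be the updated model. The test before the call and (6) give $L(H)<a+\delta/4$, so $t=0$. They also give $F(X)\ge F(X_{\rm best})>a+3\delta/4$.

Suppose that some $X'\in\mathcal C(H)$ has $\|X'-M\|_{\rm F}<3\tau$. The point $X'$ also belongs to the level set onto which $M$ was projected, so $\|X'-\bar X\|_{\rm F}<3\tau$. Let $X=U\Sigma V^\top$ be a compact SVD. Since $\langle UV^\top,\bar X\rangle=\|X\|_*$,

$$\|X'\|_*\ge\langle UV^\top,X'\rangle\ge\|X\|_*-3\tau\sqrt r .$$

Using (7) and $G+\lambda\sqrt r\le18G$, we get

$$H(X')\ge\ell(X')+\lambda\|X'\|_*\ge F(X)-\frac\delta{16}-\frac\delta{16}-3\tau(G+\lambda\sqrt r)\ge F(X)-\frac\delta4>a+\frac\delta2 .$$

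This contradicts $X'\in\mathcal C(H)$.

*Counting.* Consider the potential $\Phi=I_\tau(\mathcal C(H),\mu)\ge0$. Within a phase the set $\mathcal C(H)$ only shrinks. Every iteration except the last of its phase calls Cut, and so lowers $\Phi$ by at least $1/4$. The last iteration does not raise $\Phi$.

At the end of a phase, (6) gives $a+\delta/2\ge L(H)+\delta/4=L(H)+\delta'/3$, where $\delta'=3\delta/4$. Hence $\mathcal C(H)$ contains the set $\mathcal C^-$ of Lemma 2.4 for $\delta'$. The old scale is $4/3$ times the new one, so the next Refresh raises $\Phi$ by at most $O(D(G\Delta/\delta'))$. After the first Refresh we have $\Phi=O(1)$, since $\mathcal K$ has cost $O(1)$ under the initial prior at scale $\Delta/324$.

Since $D(v)\ge1$ for $v\ge1$, the number of iterations is $O(\sum_jD(v_j))$, where the sum is over the values $v_j=(4/3)^j<u$ with $j\ge0$. Put $\theta=(3/4)^{2/3}$. If $v\le(3/4)^iu$, then $v^2\le\theta^iu^2$ and $p(v)\le\theta^ip(u)$. Moreover,

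$$\sum_{i\ge0}\min\{\theta^iz,d\}=O(\Lambda(d,z)),$$

because the sum is $O(z)$ for $z\le d$ and $O(d+d\log(z/d))$ for $z>d$. Summing over the phases in reverse order gives $\sum_jD(v_j)=O(N(u))$. The final inequality of the lemma follows from the exit conditions of the two loops. $\square$

The convergence theorem is now immediate.

**Theorem 2.6.** *Under Assumptions 1–3, Algorithm Basic-Level stops after $O(N(u))$ iterations, and its output satisfies*

$$F(X_{\rm best})-F(X_{\rm opt})\le\epsilon .$$

*The output, and every point at which $f$ is accessed, lies in $\mathcal K$ and has rank at most $r=O(q)$.*

*Proof.* Truncation keeps the iterates in $\mathcal K$, so $\|g\|_{\rm F}\le G$ and Lemma 2.5 applies. By convexity, every affine piece of $h$, including the initial constant, is at most $f$ on $\mathcal K$. Hence $L(H)\le F(X_{\rm opt})$. $\square$

A subgradient can be read with $n$ coordinate probes, which are the default probes of Avron et al. In their access model, Theorem 2.6 therefore uses $O(nN(u))$ probes, where (2) calls for order $nu^2(1+\sqrt r/\kappa)^2$. Our count is never larger by more than a constant factor, and it is smaller by a factor $\Omega(u/\kappa)$ once $\kappa\ge2$ and $u\ge\kappa^3\log\kappa$. Indeed, $1+u^2/\kappa^4\le\kappa^2(1+u/\kappa^3)^2$ gives the dimension-free bound

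$$N(u)\le2\kappa^4\log\kappa+3\kappa u=2\kappa^4\log\kappa+\frac{3G^2\Delta}{\lambda\epsilon}. \tag{8}$$

### 2.2. Decreasing the Number of Probes

By Lemma 2.1, the block $P^\perp(X_{\rm opt}-X)Q^\perp$ has small nuclear norm. The corresponding block of the subgradient is therefore needed only up to spectral error of order $\lambda$, whatever the value of $\epsilon$. The randomized range finder provides this.

We use Corollary 10.9 of Halko et al. (2011), with target rank and oversampling both equal to $s$. Let $A\in\mathbb R^{m\times n}$, let $4\le s\le n/2$, and let $Y$ be an $n\times2s$ standard Gaussian matrix. Let $P_{AY}$ project onto the range of $AY$. Then, with probability at least $1-6e^{-s}$,

$$\|P_{AY}^\perp A\|_{\rm op}\le(1+17\sqrt2)\,\sigma_{s+1}(A)+\frac{8\sqrt{2s}}{s+1}\|A\|_{\rm F}\le\frac{37\|A\|_{\rm F}}{\sqrt s}. \tag{9}$$

Fix $\eta\in(0,1]$. Let $T\ge1$ be the iteration bound of Lemma 2.5, so that $T=O(u^2)$. Put

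$$s=\lceil(1776\kappa)^2+\log(6T/\eta)\rceil.$$

Algorithm *Probed-Level* is Basic-Level with line $(\ast)$ implemented as follows, where $A=\nabla f(X)$. If $4s+8q\ge n$, read $g=A$ with $n$ probes. Otherwise:

1. Take $P,Q$ from Lemma 2.1 for the current model.
2. Draw a fresh $Y$ as above, and let $\tilde P$ project onto $\operatorname{range}(P)+\operatorname{range}(AY)$.
3. Set $g=\tilde PA+\tilde P^\perp AQ=A-\tilde P^\perp AQ^\perp$.

**Theorem 2.7.** *Under Assumptions 1–3, Algorithm Probed-Level always stops after $O(N(u))$ iterations. Each iteration accesses $f$ at one matrix of rank $O(q)$, through one function value and*

$$k=O\big(\min\{n,\ \kappa^2+\log(u/\eta)\}\big)$$

*probes. With probability at least $1-\eta$, the output satisfies $F(X_{\rm best})-F(X_{\rm opt})\le\epsilon$. For $\eta=1/u$,*

$$\mathbb E\,F(X_{\rm best})-F(X_{\rm opt})\le2\epsilon .$$

*Proof.* If $4s+8q\ge n$, this is Theorem 2.6, so assume otherwise. Forming $AY$, $AQ$ and $\tilde PA$ takes at most $2s$, $4q$ and $2s+4q$ probes, respectively. The map $A\mapsto g$ is an orthogonal projection on the space of matrices. So $\|g\|_{\rm F}\le G$, and Lemma 2.5 applies for every outcome of the random draws.

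Each $Y$ is independent of the past. By a union bound, (9) holds in all iterations with probability at least $1-\eta$. On this event,

$$\|A-g\|_{\rm op}\le37G/\sqrt s\le\lambda/48,\qquad A-g=P^\perp(A-g)Q^\perp .$$

We show by induction that, on this event, $h(X_{\rm opt})\le f(X_{\rm opt})$ at all times. This holds initially. If it holds at the start of an iteration, then (6) gives

$$H(X_{\rm opt})\le F(X_{\rm opt})\le F(X_{\rm best})\le L(H)+\delta .$$

Lemma 2.1 yields $\|P^\perp X_{\rm opt}Q^\perp\|_*\le2\delta/\lambda$. Applied to the truncation of $\bar X$, it also yields $\|P^\perp XQ^\perp\|_*\le\delta/\lambda$. Therefore

$$|\langle A-g,X_{\rm opt}-X\rangle|\le\frac\lambda{48}\cdot\frac{3\delta}\lambda=\frac\delta{16}.$$

It follows that $\ell(X_{\rm opt})\le f(X)+\langle A,X_{\rm opt}-X\rangle\le f(X_{\rm opt})$, which completes the induction.

Hence $L(H)\le F(X_{\rm opt})$ at termination, and Lemma 2.5 bounds the error by $\epsilon$. On every outcome, $F(X_{\rm best})\le F(0)\le F(X_{\rm opt})+G\Delta$. So the expected error is at most $\epsilon+\eta G\Delta$. $\square$

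**Size of $r$.** The rank bound has the right order. Suppose $q\ge4$, and let $M$ have $\lfloor q/4\rfloor$ equal nonzero singular values and $\|M\|_{\rm F}=\Delta$. For $f(X)=G\|X-M\|_{\rm F}$ we have

$$F(X)-F(M)\ge\big(G-\lambda\sqrt{\operatorname{rank}M}\big)\|X-M\|_{\rm F}\ge\tfrac G2\|X-M\|_{\rm F}.$$

So every matrix of rank at most $\frac12\operatorname{rank}M$ has error at least $G\Delta/3$.

**Computation.** The model, the prior and the center are computed without access to $f$. After $j$ phases, the prior is an affine image of an explicit log-concave density in at most $(j+1)mn$ variables. Definition 2 uses $1/3$ rather than $1/e$ so that a sampled approximation of the mean can serve as a center, as in Bertsimas & Vempala (2004). We do not analyze the cost of this sampling. Although the iterates have low rank, the model and the prior need more than $O(mr)$ memory.

## 3. A Matching Lower Bound

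In this section an algorithm knows $m,n,\lambda,G,\Delta$ and may be randomized. It may query any matrix, and it receives the value and an entire subgradient of $f$ there.

We reduce from Lipschitz minimization in a Euclidean ball. The next lemma is a version of the classical bound for that problem (Nemirovski & Yudin, 1983; Braun et al., 2017). We include a proof because we need nonnegative functions and unrestricted queries.

**Lemma 3.1.** *Let $d\ge1$ be an integer, let $\Gamma,\epsilon,z>0$, and put $\rho=4\epsilon\sqrt z/\Gamma$. There is a distribution on convex $\Gamma$-Lipschitz functions $\varphi:\mathbb R^d\to[0,\infty)$, each with a fixed choice of subgradients and a zero of norm at most $\rho$, with the following property. If an algorithm makes at most $T$ queries and outputs $\mathbf x$ with $\varphi(\mathbf x)\le2\epsilon$ with probability at least $1/2$, then $T+1=\Omega(\Lambda(d,z))$.*

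*Proof.* For $z<64$ the claim is trivial, with $\varphi=0$. Otherwise let $d'=\min\{d,\lfloor z/64\rfloor\}$ and $J=\lfloor\log_{64}(z/d')\rfloor\ge1$. Then $d'J=\Omega(\Lambda(d,z))$.

Draw independent uniform signs $s_{ij}$ for $1\le i\le d'$ and $1\le j\le J$. Put $c_{ij}=-\sum_{l\le j}s_{il}4^{-l}$, with $c_{i0}=0$, and define

$$\ell_{ij}(\mathbf x)=2^{-j}s_{ij}(x_i-c_{i,j-1})+\tfrac47\,8^{-j},\qquad b_{ij}(\mathbf x)=2^{-j}|x_i-c_{i,j-1}|+\tfrac47\,8^{-j}.$$

Let $\psi=\max\{0,\max_{i,j}\ell_{ij}\}$, which is convex and $1$-Lipschitz. The oracle returns the slope of the first active piece, taking the constant first and then the pairs $(i,j)$ in lexicographic order.

Consider the point with $x_i=c_{iJ}$ for $i\le d'$ and all other coordinates zero. It has norm at most $\sqrt{d'}$, and there $\ell_{ij}\le(\frac47-\frac23)8^{-j}<0$. So $\psi$ vanishes at this point. Also $\ell_{ij}\le b_{ij}$ everywhere. Finally $b_{i,j+1}\le b_{ij}$, by the triangle inequality and the identity $\frac12+\frac1{14}=\frac47$.

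We answer a query $\mathbf x$ by exposing signs one at a time. For each $i$ that has unexposed signs, let $j_i$ be its first unexposed index. The value $b_{ij_i}(\mathbf x)$ depends only on exposed signs. Take the smallest $i$ that maximizes this value, and expose $s_{ij_i}$. Stop if $\ell_{ij_i}(\mathbf x)=b_{ij_i}(\mathbf x)$ or if no signs remain. Otherwise repeat.

If the procedure stops with an equality, every unexposed piece is either smaller at $\mathbf x$ than the piece just exposed, or equal to it and later in the order. So in all cases the exposed signs determine the oracle's answer, and the other signs remain independent and uniform. Each exposure produces an equality with conditional probability at least $1/2$. A query therefore exposes at most two signs in expectation.

Treat the output as query $T+1$. If its procedure ends with an equality, then $\psi(\mathbf x)\ge\frac478^{-J}$. So a smaller value requires all $d'J$ signs to be exposed. By Markov's inequality, this has probability at most $2(T+1)/(d'J)$.

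Now put $\beta=\rho/\sqrt{d'}$ and $\varphi(\mathbf x)=\Gamma\beta\,\psi(\mathbf x/\beta)$. Since $\Gamma\beta\cdot\frac478^{-J}\ge\frac{16}7\epsilon>2\epsilon$, success with probability $1/2$ forces $T+1\ge d'J/4$. $\square$

We embed this problem in (1) in two ways. The first uses directions along which the nuclear norm is linear, and the second uses directions along which it is curved.

**Theorem 3.2.** *Let $m\ge\max\{n,2\}$, $\kappa\ge2$ and $0<\epsilon\le G\Delta$. Suppose that an algorithm makes at most $T$ queries and, for every $f$ satisfying Assumptions 1–3, outputs $X$ with $F(X)-F(X_{\rm opt})\le\epsilon$ with probability at least $1/2$. Then $T+1=\Omega(N(u))$.*

*Proof.* Since $N(u)\le2u^2$, we may assume $u\ge8$. Let $s\le\min\{n,\kappa^2/4\}$ be a positive integer, and let $B(X)$ denote a fixed block of $d$ entries of $X$. Take $\varphi$ from Lemma 3.1 with $\Gamma=G/4$, and define

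$$f(X)=\varphi(B(X))-\lambda\sum_{i\le s}X_{ii}+\frac G4\Big(\|X\|_{\rm F}-\frac\Delta2\Big)_+ .$$

This function is convex with Lipschitz constant at most $G/4+\lambda\sqrt s+G/4\le G$. A query to $f$ can be answered with one query to $\varphi$. Since $\|X\|_*\ge\sum_{i\le s}X_{ii}$,

$$F(X)\ge\varphi(B(X))+\frac G4\Big(\|X\|_{\rm F}-\frac\Delta2\Big)_+ .$$

Suppose that some $X^\circ$ has $F(X^\circ)\le\epsilon$. Outside $\mathcal K$ we have $F>G\Delta/8\ge\epsilon$, so minimizers exist and all lie in $\mathcal K$. Moreover, every $\epsilon$-optimal $X$ satisfies $\varphi(B(X))\le2\epsilon$. Lemma 3.1 then gives $T+1=\Omega(\Lambda(d,z))$.

It remains to choose the parameters and exhibit $X^\circ$. Below, $B^\circ$ is a zero of $\varphi$ with $\|B^\circ\|_{\rm F}\le\rho=16\epsilon\sqrt z/G$.

*Linear directions.* Suppose $q\ge8$. Put $t=\lfloor q/8\rfloor$ and $s=2t$. Let $B(X)$ be the block in rows $t+1,\dots,2t$ and columns $1,\dots,t$. Take $z=u^2/4096$, so that $\rho=\Delta/4$. Given an SVD $B^\circ=U\Sigma V^\top$, let $X^\circ$ have leading block

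$$\begin{pmatrix}V\Sigma V^\top&V\Sigma U^\top\\ U\Sigma V^\top&U\Sigma U^\top\end{pmatrix}$$

and zeros elsewhere. This block is positive semidefinite, so its nuclear norm equals its trace. Its Frobenius norm is $2\|B^\circ\|_{\rm F}\le\Delta/2$. Hence $F(X^\circ)=0$. Since $d=t^2\ge q^2/256$,

$$T+1=\Omega(\Lambda(q^2,u^2)). \tag{10}$$

*Curved directions.* Now let $q$ be arbitrary. Write $p=p(u)$, and put

$$s=\max\big\{1,\lfloor\min\{p/m,\,q/4\}\rfloor\big\}.$$

Then $s\le\min\{n,\kappa^2/4,m/2\}$. We also have $p\sqrt s\le\kappa u$. For $s=1$ this follows from the definition of $p$, and otherwise $p\sqrt s\le p^{3/2}/\sqrt m\le\kappa u$.

Let $B(X)$ be the block in rows $s+1,\dots,m$ and columns $1,\dots,s$. Take $z=p/4096$, so that $\rho=\epsilon\sqrt p/(4G)\le\Delta/4$. Put $\gamma=\Delta/(4\sqrt s)$. Let the first $s$ columns of $X^\circ$ consist of $\gamma I_s$ stacked on $B^\circ$, and let its other columns be zero. Then $\|X^\circ\|_{\rm F}\le\Delta/2$, and

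$$F(X^\circ)=\lambda\sum_{i\le s}\Big(\sqrt{\gamma^2+\sigma_i(B^\circ)^2}-\gamma\Big)\le\frac{\lambda\rho^2}{2\gamma}=\frac{p\sqrt s}{8\kappa u}\,\epsilon\le\epsilon .$$

Here $d=(m-s)s\ge\min\{p,mq\}/16$. Since $\Lambda(p,p)=p\log2\ge\Lambda(mq,p)\log2$, we obtain

$$T+1=\Omega\big(\Lambda(\min\{p,mq\},p)\big)=\Omega(\Lambda(mq,p)). \tag{11}$$

For $q\ge8$, the bounds (10) and (11) prove the theorem. For $q<8$, (11) alone suffices, because $p\ge u^{2/3}$ gives

$$\Lambda(q^2,u^2)\le64\log(1+u^2)\le192\log(1+p)\le192\,\Lambda(mq,p).\qquad\square$$

The iteration counts in Theorems 2.6 and 2.7 are therefore optimal, however many probes an iteration is allowed. Theorem 3.2 does not show that the total number of probes, $O(kN(u))$, is optimal.

## 4. Application: Matrix Completion

Let $\Omega$ be a set of observed positions, and let $f(X)=\sum_{(i,j)\in\Omega}f_{ij}(X_{ij})$. Assume that each $f_{ij}$ is convex, nonnegative and $1$-Lipschitz, with values and subgradients computable in constant time. The absolute error and the hinge loss are examples. We may take $G=\sqrt{|\Omega|}$. As in Avron et al. (2012), we may take $\Delta=f(0)/\lambda$, because $\lambda\|X_{\rm opt}\|_{\rm F}\le F(X_{\rm opt})\le f(0)$.

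Here $q=\min\{n,|\Omega|/\lambda^2\}$. Each iterate is given by a compact SVD of rank $O(q)$, and each subgradient is supported on $\Omega$. The function value and the probes of one iteration therefore take $O((|\Omega|+m)(q+k))$ operations. By (3) and (8), the number of iterations is

$$O\Big(\min\Big\{\frac{|\Omega|\Delta^2}{\epsilon^2},\ \ \kappa^4\log\kappa+\frac{|\Omega|\Delta}{\lambda\epsilon},\ \ mq\log\frac{2G\Delta}\epsilon\Big\}\Big).$$

The last term is a global linear rate that needs no error bound. It is governed by the $O(mq)$ degrees of freedom of a matrix of rank $q$, rather than by $mn$. Theorem 3.2 concerns the whole class of convex losses, so methods that exploit separability, such as smoothing (Nesterov, 2005), can do better on this subclass in some ranges of $\epsilon$.
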